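# Absolute Expediency of Higher Order and the Power Law of Practice

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is absolutely expedient if, at every state and in every non-trivial environment, it lowers expected regret from one period to the next. This paper asks how far that guarantee can be strengthened. A rule has *order* $m$ if, in addition, the first $m$ differences of expected regret always alternate in sign. We consider rules with arbitrary memory which give each of $K$ actions positive probability. Order two is compatible with worst-case regret $O(K^3\log n/\sqrt n)$ in period $n$. For each fixed $m\ge3$, the best worst-case regret is $\Theta(\min\{1,\log K/\log n\})$, and Cross' rule with a declining step size attains it. Order three also rules out learning faster than a power law whenever noise is large relative to payoff differences. For two actions with expected payoffs below the upper payoff bound, we find the exact best exponent among consistent rules of order $m\ge2$. A single rule for each $m$ attains it in all these environments.

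## 1 Introduction

We consider a decision maker who chooses repeatedly among finitely many actions and observes only the payoff of the action she takes. Börgers, Morales and Sarin [1], henceforth BMS, study learning rules under which her expected payoff rises from each period to the next, whatever the payoff distributions and whatever her current state. Such rules are called *absolutely expedient*. BMS show that they must resemble the rule of Cross [4]. They go on to consider larger state spaces and step sizes which decline like $1/n$.

Absolute expediency signs the first difference of the learning curve. The curves fitted in the psychology of learning have more structure. Gains are positive, they diminish, they diminish at a diminishing rate, and so on. We say that a rule has *order* $m$ if the first $m$ of these statements hold at every state and in every environment in which actions differ in expected payoff. Exponential curves and power curves satisfy all of them. The requirement therefore seems to say little about how fast the decision maker learns.

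It turns out to be severe from the third difference onwards. Let *regret* be the expected shortfall of the current period's payoff from the best expected payoff. We allow arbitrary memory, but assume that each of the $K$ actions always has positive probability. There are three findings.

First, order three forces a power law in noisy environments. We attach to each environment an index $\Lambda$ of noise relative to payoff differences. If $m\ge3$ and $\frac{m-2}{m-1}\Lambda>1$, then regret under any rule of order $m$ is at least a constant times $n^{-\beta}$, where
$$\beta=\Big(\frac{m-2}{m-1}\,\Lambda-1\Big)^{-1}.$$

Second, there is an exponential gap between orders two and three. A rule of order two can guarantee regret at most $\varepsilon$ after a number of periods which is polynomial in $K$ and $1/\varepsilon$. For any fixed order $m\ge3$ and small $\varepsilon$, the number of periods needed is $K^{\Theta(1/\varepsilon)}$. The upper bound comes from Cross' rule with the declining steps of BMS, with the step counter started at a large enough value. Thus no rule of the same order improves on its worst-case regret by more than a factor depending on $m$.

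Third, for two actions the exponent above is exact once it is capped at one. This is a statement about rules whose regret tends to zero in every environment, and about environments whose expected payoffs are below the upper payoff bound. For each $m\ge2$ we construct one smooth rule, with three state variables, which attains the best exponent in all these environments.

Absolute expediency originates with Lakshmivarahan and Thathachar [8]. Oyarzun [12] completed its characterisation in the framework of BMS, and Oyarzun and Ruf [13] give conditions for convergence to the best action. Fast rules which are linear in the payoff have been found by Denisov and Walton [5] and by Zimmert and Marinov [18]. Our rule of order two modifies the latter authors' LB-Prod. For two actions, Lamberton, Pagès and Tarrès [10] determine when Cross' rule with steps $C/(C+n)$ converges to the better action, and Lamberton and Pagès [9] obtain its power rates. Their results concern a particular functional form, whereas our lower bounds assume none.

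The power law of practice is documented by Newell and Rosenbloom [11]. Roth and Erev [14] use it to motivate a rule with declining steps, which is analysed further by Ianni [6]. Here the power bound is a consequence of sign conditions. In statistics, Sellke and Yin [16] show that certain maximum likelihood estimators have completely monotone learning curves. Their curves average over all the data. We follow BMS in imposing the conditions at every state, and our lower bounds rely on this. We know of no earlier study of that requirement beyond the first difference.

Section 2 sets out the model and Section 3 defines the orders. Section 4 gives the lower bounds. Section 5 settles the worst case, and Section 6 finds the exponent for two actions. Proofs are in the Appendix. Numbered statements of BMS refer to their February 2001 draft.

## 2 Framework

The set $S$ of actions has $K\ge2$ elements.

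**Definition 1** *An* environment *$E=(\mu_s)_{s\in S}$ assigns to each action a finitely supported payoff distribution on $[0,1]$.*

We write $\pi_s$ for the mean of $\mu_s$, and $\pi^*$ and $\pi_*$ for the largest and smallest means. The environment is *trivial* if $\pi^*=\pi_*$. Mixtures of environments are formed action by action.

**Definition 2** *A* learning rule *consists of a set $V$ of states, a distribution $\sigma=\sigma_v$ on $S$ for each $v\in V$, and a function $L:V\times S\times[0,1]\to V$.*

At state $v$ the decision maker draws $s$ from $\sigma$, receives $x$ drawn from $\mu_s$, and moves to $L(v,s,x)$. Primes denote values at the new state. This is the setting of Section 6 of BMS, without restrictions on dimension or continuity. In particular, the state may be the entire history. Since absolute expediency constrains a rule only at fully mixed states, we maintain the following assumption throughout.

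**Assumption 1.** *At every state, $\sigma(s)>0$ for all $s\in S$.*

For a function $F$ on $V$, define its expected next value and its expected decrease by
$$TF(v)=\sum_s\sigma(s)\int F(L(v,s,x))\,d\mu_s(x),\qquad DF=F-TF.$$
Both operators are affine in $E$. We put
$$r=\pi^*-\sum_s\sigma(s)\pi_s,\qquad \bar r=\sum_s\sigma(s)\pi_s-\pi_*,\qquad g=Dr.$$
Thus $r$ is the *regret* and $g$ is the expected *gain*. Given an initial state and a stationary environment, $r_n,\bar r_n,g_n$ denote their expectations after $n$ periods.

**Definition 3** *A rule with a given initial state is* consistent *if $r_n\to0$ in every environment. Its* exponent *in a non-trivial environment $E$ is*
$$\chi(E)=\liminf_{n\to\infty}\frac{-\log r_n}{\log n}.$$

## 3 Absolute Expediency of Higher Order

**Definition 4** *A rule is* absolutely expedient of order $m$, *or briefly* has order $m$, *if in every non-trivial environment and at every state*
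$$Dr>0\qquad\text{and}\qquad D^kr\ge0\quad(k=2,\dots,m).$$

Order one is absolute expediency. Order two adds that $g_0\ge g_1$ from any initial state, and order three adds that $g_0-g_1\ge g_1-g_2$. These remain short run properties, since order $m$ looks only $m$ periods ahead. For $m\ge2$ we write
$$\kappa=\kappa_m=\frac{m-2}{m-1}.$$

A rule cannot know whether the payoff differences it faces will prove larger than expected, or reversed. The next definition measures how much scope an environment leaves for this.

**Definition 5** *A* splitting *of a non-trivial environment is a representation $E=\sum_jw_jE_j$ as a finite mixture, together with real numbers $t_j$ such that the means $\pi^j_s$ of $E_j$ satisfy*
$$\pi^j_s-\pi^j_{s'}=t_j(\pi_s-\pi_{s'})\quad\text{for all }s,s'\in S.$$
*The* noise index *$\Lambda(E)$ is the supremum of $\sum_jw_j\max\{t_j,0\}$ over all splittings.*

Every splitting has $\sum_jw_jt_j=1$, and so $1\le\Lambda(E)\le1/(\pi^*-\pi_*)$. For two actions the index is explicit.

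**Lemma 1** *If $K=2$ and $\Delta=\pi^*-\pi_*>0$, then*
$$\Lambda(E)=\frac{M+\Delta}{2\Delta},\qquad\text{where } M=\min_{a\in[0,1]}\sum_s\int|x-a|\,d\mu_s(x).$$

For example, if the actions pay one with probabilities $(1\pm\Delta)/2$ and zero otherwise, then $\Lambda=(1+\Delta)/(2\Delta)$.

## 4 Limits on the Speed of Learning

The lower bounds rest on one inequality.

**Lemma 2** *If a rule has order $m\ge3$, then in every non-trivial environment and at every state*
$$Dg\ \ge\ \kappa_m\,g^2\Big(\frac{\Lambda(E)}{r}+\frac{\Lambda(E)-1}{\bar r}\Big).$$

The intuition is as follows. Future gains cannot add up to more than current regret, so gains must eventually fall. Order two allows the fall to be postponed. Order three requires it to be steepest at the outset.

Now multiply all payoff differences by a large number $t$. Regret is multiplied by $t$ and the gain by $t^2$, so the rule must reduce its responsiveness much faster. A noisy environment is a mixture of such magnified environments. The rule must therefore reduce its responsiveness quickly there too, although little has yet been learned.

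**Proposition 1** *Suppose that a rule has order $m\ge3$ and that $E$ is non-trivial with $\kappa_m\Lambda(E)>1$. Let $\beta=1/(\kappa_m\Lambda(E)-1)$. Then from every initial state and for every $n\ge1$,*
$$r_n\ \ge\ r_0\prod_{k=1}^n\frac{k}{k+\beta}\ \ge\ r_0\,(en)^{-\beta}.$$

Suppose, for instance, that two actions succeed with probabilities $0.51$ and $0.49$. For $m=3$ we get $1/\beta=11.75$. Every rule of order three then needs more than $10^{11}$ periods to divide its regret by ten.

**Proposition 2** *For every rule of order three, every initial state and every $n\ge1$, there is an environment with payoffs in $\{0,1\}$ in which*
$$r_n\ \ge\ \min\Big\{\frac18,\ \frac{\log K}{64\log(en)}\Big\}.$$

## 5 The Worst Environment

We give two examples. The first matches Proposition 2. The second shows that the proposition fails at order two. We write $\mathbf 1_s$ for the unit vector of action $s$.

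**Example 1** *(Cross' rule with declining steps; compare Example 4 and Proposition 9 of BMS.) Fix $\theta\in(0,1)$ and an integer $N_0\ge2$. The state is $(\sigma,N)$, with $\sigma$ fully mixed and $N\ge N_0$ an integer. After action $s$ and payoff $x$,*
$$\sigma'=\sigma+\frac{\theta x}{N}(\mathbf 1_s-\sigma),\qquad N'=N+1.$$

**Proposition 3** *Consider Example 1.*

*(i) For every $m$ there is a number $N^*(m,\theta)$, independent of $K$, such that the rule has order $m$ whenever $N_0\ge N^*(m,\theta)$.*

*(ii) In every non-trivial environment $r_n=O(n^{-\theta\Delta})$, where $\Delta$ is the smallest positive value of $\pi^*-\pi_s$.*

*(iii) If $N_0\ge K+1$ and the rule starts from the uniform distribution with $N=N_0$, then in every environment and for all $n\ge1$,*
$$r_n\le\frac{\log K+(1-\theta)^{-1}}{\theta\log(1+n/N_0)}.$$

Part (i) uses the link between Cross' rule and the replicator dynamics (Börgers and Sarin [2]). Steps proportional to $1/N$ run these dynamics in logarithmic time. We show that, on this time scale, their regret is completely monotone.

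**Remark 1** *The threshold $\theta=1$ cannot be raised. Let one action pay one and the others zero, and put $\gamma=\theta/N$. As the probability of the best action tends to zero, $Tg/g$ tends to $(1+\gamma-\gamma^2)N/(N+1)$. If $\theta>1$ this exceeds one for large $N$, so even order two fails.*

The next example is LB-Prod [18], with declining steps and with running minima of the probabilities in its weights.

**Example 2** *The state is $(\sigma,\underline\sigma,n)$, with $0<\underline\sigma(i)\le\sigma(i)$ for all $i$ and $n\ge0$ an integer. Put*
$$\eta_n=\frac1{\sqrt{n+4}\,\log(n+4)},\qquad\omega_i=\eta_n\,\underline\sigma(i)^2.$$
*After action $s$ and payoff $x$,*
$$\sigma'=\sigma+\frac{\omega_sx}{\sigma(s)}\Big(\mathbf 1_s-\frac{\omega}{\sum_j\omega_j}\Big),\qquad\underline\sigma'(i)=\min\{\underline\sigma(i),\sigma'(i)\},\qquad n'=n+1.$$

**Proposition 4** *Example 2 has order two. If it starts with $n=0$ and $\underline\sigma=\sigma$ uniform, then $r_n\le CK^3\log(en)/\sqrt n$ in every environment and for all $n\ge1$, where $C$ is an absolute constant.*

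Let $\rho_m(K,n)$ be the infimum of $\sup_Er_n$ over all rules of order $m$ and all initial states.

**Theorem 1** *For all $K\ge2$ and $n\ge1$,*
$$\rho_2(K,n)\le\frac{CK^3\log(en)}{\sqrt n},$$
*whereas for every $m\ge3$, with $C_m$ depending only on $m$,*
$$\frac1{64}\min\Big\{1,\frac{\log K}{\log(en)}\Big\}\ \le\ \rho_m(K,n)\ \le\ C_m\min\Big\{1,\frac{\log K}{\log(en)}\Big\}.$$
*The rules which give the upper bounds do not depend on the horizon $n$.*

## 6 Two Actions

We now look at environments one at a time. For $m\ge2$ define
$$\beta_m(E)=\frac1{\max\{1,\ \kappa_m\Lambda(E)-1\}}.$$
To attain this exponent, a rule must eventually reduce its responsiveness at almost the least rate which Lemma 2 permits. By Lemma 1, that rate depends on the dispersion of payoffs around a pooled median, which is unknown. The following rule searches for the median with an aspiration level. As in Börgers and Sarin [3], this level moves towards the latest payoff.

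**Example 3** *Let $S=\{1,2\}$, $p=\sigma(1)$ and $q=\sigma(2)$. Fix $m\ge2$ and $\ell_0\ge1$. The state is $(p,b,a)$, where*
$$0<p<1,\qquad0<b\le e^{-\ell_0}(pq)^2,\qquad0\le a\le1.$$
*Here $b$ is the responsiveness and $a$ is the aspiration level. Put*
$$\gamma=\frac b{pq},\qquad\ell=\log\frac{(pq)^2}{b},\qquad\lambda=4\Big(\frac{\ell_0}{\ell}\Big)^{1/(2m)}.$$
*After action $s$ and payoff $x$, let*
$$\zeta=\frac\gamma{\sigma(s)},\qquad\psi=\sqrt{(x-a)^2+\lambda^2},\qquad\varphi=\frac{\psi+(2\sigma(s)-1)(x-a)}2,$$
*and update by*
$$\sigma'=\sigma+\gamma x(\mathbf 1_s-\sigma),\qquad b'=b\,e^{-\zeta(\kappa_m\varphi+\lambda)},\qquad a'=a+\frac{\zeta\,(x-a)}{\psi\sqrt\ell}.$$

Probabilities follow Cross' rule with step size $\gamma$. The aspiration level affects only later step sizes, so $\sigma'$ remains linear in the current payoff, as BMS show it must. The term $\kappa_m\varphi$ supplies the reduction in $b$ which Lemma 2 demands. The term $\lambda$ is a safety margin which vanishes slowly as $\ell$ grows.

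**Theorem 2** *Let $m\ge2$.*

*(i) For any $K$, every consistent rule of order $m$ satisfies $\chi(E)\le\beta_m(E)$ in every non-trivial environment with $\pi^*<1$.*

*(ii) Let $K=2$, and let $\ell_0$ be large enough in terms of $m$. Then Example 3 has order $m$. From every initial state it is consistent and satisfies $\chi(E)\ge\beta_m(E)$ in every non-trivial environment.*

For success probabilities $(1\pm\Delta)/2$ with $\Delta\le1/7$, the best exponent is therefore $1$ at order two, and
$$\frac{2(m-1)\Delta}{m-2-m\Delta}$$
at order $m\ge3$. From order three onwards, each further order strictly lowers it.

**Remark 2** *Two questions are not settled here. For $K\ge3$ we do not determine the exact exponent in each environment. Moreover, the parameters of Examples 1 and 3 depend on $m$, and we do not know whether a single consistent rule can have all orders.*

## 7 Appendix

**Proof of Lemma 1.** Since $\sum_jw_jt_j=1$, it suffices to show that the largest value of $\sum_jw_j|t_j|$ is $M/\Delta$. For any splitting and any $a$,
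$$|t_j|\Delta=|\pi_1^j-\pi_2^j|\le\sum_s\int|x-a|\,d\mu^j_s.$$
Averaging over $j$ gives $\sum_jw_j|t_j|\le M/\Delta$.

Conversely, realise $X\sim\mu_1$ as a non-decreasing function, and $Y\sim\mu_2$ as a non-increasing function, of one uniform random variable. Each of the finitely many values $(x,y)$ of $(X,Y)$ defines a deterministic environment. These environments form a splitting with $|t|=|x-y|/\Delta$. Because $X$ and $Y$ move in opposite directions, the closed intervals with endpoints $x,y$ intersect pairwise. Hence they have a common point $a$, and
$$\mathbb E|X-Y|=\mathbb E|X-a|+\mathbb E|Y-a|\ge M.\qquad\blacksquare$$

**Proof of Lemma 2.**

*Step 1: In every non-trivial environment, $r\,D^2r\ge\kappa(Dr)^2$.*

We use the discrete form of Williamson's [17] representation of multiply monotone functions. Fix $v$, and let $x_n^{(k)}=T^nD^kr(v)\ge0$ for $0\le k\le m$. Then $x^{(k+1)}_n=x^{(k)}_n-x^{(k)}_{n+1}$. The sequence $x^{(0)}_n$ converges, so $x_n^{(k)}\to0$ for $k\ge1$. Repeated summation gives, with $d_j=x_j^{(m)}$,
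$$D^2r=\sum_{j\ge0}\binom{j+m-3}{m-3}d_j,\qquad Dr=\sum_{j\ge0}\binom{j+m-2}{m-2}d_j,\qquad r\ge\sum_{j\ge0}\binom{j+m-1}{m-1}d_j.$$
The claim follows from the Cauchy–Schwarz inequality, because
$$\binom{j+m-1}{m-1}\binom{j+m-3}{m-3}=\kappa\,\frac{j+m-1}{j+m-2}\binom{j+m-2}{m-2}^2.$$

*Step 2: Let $f(E)=T\sigma-\sigma$ be the expected movement at a given state. In any splitting, $f(E_j)=t_jf(E)$.*

This is the linearity found by BMS. We include a proof which does not use continuity of the rule. The vector $f(E)$ is affine in $E$, and its entries sum to zero.

Let $E_0$ be trivial. Mix it, with weight $\varepsilon$, with the environment in which $s$ pays one and all other actions pay zero. Absolute expediency makes the expected movement of $\sigma(s)$ positive in the mixture. Letting $\varepsilon\to0$ gives $f(E_0)(s)\ge0$ for every $s$. Hence $f(E_0)=0$.

If $t_j\le0$, the mixture of $E_j$ and $E$ with weights proportional to $1$ and $-t_j$ is trivial, so $f(E_j)=t_jf(E)$. The same argument gives $f(\bar E)=-f(E)$, where $\bar E$ replaces each payoff $x$ by $1-x$. If $t_j>0$, mix $E_j$ and $\bar E$ with weights proportional to $1$ and $t_j$.

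*Step 3: Conclusion.*

Let $r,\bar r,g$ refer to $E$, and let $D_j$ be the operator of $E_j$. By Step 2, the gain in $E_j$ is $t_j^2g$ at every state. The regret in $E_j$ is $t_jr$ if $t_j>0$, and $|t_j|\bar r$ if $t_j<0$. Step 1, applied to $E_j$, gives
$$D_jg\ge\kappa\,t_j\,\frac{g^2}r\quad(t_j>0),\qquad D_jg\ge\kappa\,|t_j|\,\frac{g^2}{\bar r}\quad(t_j<0).$$
If $t_j=0$, apply the same reasoning to $(1-\varepsilon)E_j+\varepsilon E$ and let $\varepsilon\to0$. This gives $D_jg\ge0$.

Now $Dg=\sum_jw_jD_jg$, and $\sum_jw_j\max\{-t_j,0\}=\sum_jw_j\max\{t_j,0\}-1$. Sum the inequalities and take the supremum over splittings. $\blacksquare$

Since $(g,r)\mapsto g^2/r$ is convex for $r>0$, Lemma 2 and Jensen's inequality give
$$g_n-g_{n+1}\ge\kappa\,g_n^2\Big(\frac\Lambda{r_n}+\frac{\Lambda-1}{\bar r_n}\Big).\tag{1}$$

**Proof of Proposition 1.** Put $A=\kappa\Lambda$ and $y_n=g_n/r_n$. Then $r_{n+1}=r_n(1-y_n)$, and (1) gives $0<g_{n+1}\le g_n(1-Ay_n)$. Thus $1/y_0>A$, and
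$$\frac1{y_{n+1}}\ge\frac{1-y_n}{y_n(1-Ay_n)}=\frac1{y_n}+\frac{A-1}{1-Ay_n}\ge\frac1{y_n}+A-1.$$
Hence $1/y_n\ge1+(n+1)/\beta$, that is, $1-y_n\ge(n+1)/(n+1+\beta)$. Multiplying gives the first inequality. The second follows from $\prod_{k\le n}(1+\beta/k)\le e^{\beta(1+\log n)}$. $\blacksquare$

**Proof of Proposition 2.** Choose an action $s$ whose initial probability is at most $1/K$, and let
$$\Delta=\min\Big\{\frac12,\frac{\log K}{16\log(en)}\Big\}.$$
Let $s$ pay one with probability $(1+\Delta)/2$, and each other action with probability $(1-\Delta)/2$. All other payoffs are zero. This environment is a mixture of the one in which only $s$ pays one and the one in which only $s$ pays zero. Therefore $\Lambda-1\ge(1-\Delta)/(2\Delta)\ge1/(4\Delta)$.

Put $y_k=g_k/(8\Delta\bar r_k)$. Since $\kappa_3=1/2$ and $\bar r_k$ increases, (1) gives $0<y_{k+1}\le y_k(1-y_k)$. Hence $y_k\le1/(k+1)$. As $\bar r_{k+1}=\bar r_k(1+8\Delta y_k)$ and $\bar r_0\le\Delta/K$,
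$$\bar r_n\le\frac\Delta K(en)^{8\Delta}\le\frac{\Delta}{\sqrt K}.$$
Thus $r_n=\Delta-\bar r_n\ge\Delta/4$. $\blacksquare$

**Proof of Proposition 3.**

*Part (i).* Write $h=1/N$ and
$$Q=\sum_{i<j}\sigma(i)\sigma(j)(\pi_i-\pi_j)^2.$$
Then $Dr=\theta hQ$.

*Step 1: $D^kr=h^k\big(A_k(\sigma)+O(hQ)\big)$ for $k\ge1$, with constants depending only on $k$.*

Let
$$w_s^{ij}=\frac{\sigma(s)\sigma'(i)\sigma'(j)}{\sigma(i)\sigma(j)}=(1-\theta hx)\big[(1-\theta hx)\sigma(s)+\theta hx\,\mathbf 1\{s\in\{i,j\}\}\big].$$
By induction,
$$D^kr=h^k\sum_{i<j}\sigma(i)\sigma(j)(\pi_i-\pi_j)^2f_k^{ij}(h,\sigma),$$
where $f^{ij}_1=\theta$ and
$$f^{ij}_{k+1}=\frac1h\Big[f_k^{ij}(h,\sigma)-(1+h)^{-k}\sum_s\int w_s^{ij}\,f_k^{ij}\Big(\frac h{1+h},\sigma'\Big)d\mu_s\Big].$$

We claim that $f_k^{ij}$ is smooth for $h\in[0,1]$ and $\sigma$ in the closed simplex, with derivative bounds independent of $E$ and $K$. Derivatives are measured as multilinear forms for the norm $|h|+\sum_s|\sigma(s)|$.

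Suppose this holds for $k$. The map $(h,\sigma)\mapsto(h/(1+h),\sigma')$ has bounded derivatives in this norm. Any derivative of $w_s^{ij}$, evaluated at unit directions and maximised over $x$, has a bounded absolute sum over $s$. So the square bracket has uniformly bounded derivatives. It vanishes at $h=0$. Its quotient by $h$ is therefore an average of its $h$-derivative, which proves the claim for $k+1$. Replacing $h$ by zero in $f_k^{ij}$ defines $A_k$ and completes the step.

*Step 2: $A_k\ge\theta(1-\theta)\cdots(k-1-\theta)\,Q$.*

Let $X$ denote differentiation along the replicator field $\sigma(s)\big(\pi_s-\sum_i\sigma(i)\pi_i\big)$. Expanding $D(D^kr)$ to leading order in $h$ gives
$$A_0=r,\qquad A_{k+1}=kA_k-\theta XA_k.$$
Define
$$Z(t)=\sum_s\sigma(s)t^{\pi_s},\qquad\sigma^t(s)=\frac{\sigma(s)t^{\pi_s}}{Z(t)},\qquad R(t)=r(\sigma^t).$$
The vector $t\,d\sigma^t/dt$ is the replicator field at $\sigma^t$. Induction therefore gives
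$$\Big(-\frac d{dt}\Big)^kR(t^\theta)=t^{-k}A_k\big(\sigma^{t^\theta}\big).\tag{2}$$

We use the following criterion for Stieltjes functions [15, Chapter 7]. Suppose a function is holomorphic on $\mathbb C\setminus(-\infty,0]$, non-negative on $(0,\infty)$, and has non-positive imaginary part in the upper half-plane. Then it equals $c+\int_{[0,\infty)}(t+y)^{-1}d\nu(y)$ for some $c\ge0$ and some positive measure $\nu$. In particular, its derivatives on $(0,\infty)$ alternate in sign.

Because $0\le\pi_s\le1$, the terms of $Z(t)$ lie in a sector of less than $180$ degrees. So $Z$ has no zero in the slit plane. For $t$ in the upper half-plane,
$$\operatorname{Im}R(t)=-\frac1{|Z(t)|^2}\sum_{i<j}\sigma(i)\sigma(j)|t|^{\pi_i+\pi_j}(\pi_i-\pi_j)\sin\big((\pi_i-\pi_j)\arg t\big)\le0.$$
Hence $(-1)^kR^{(k)}\ge0$ on $(0,\infty)$.

The $j$th derivative of $t^\theta$ has sign $(-1)^{j-1}$. Thus every term in Faà di Bruno's formula for the left side of (2) is non-negative. At $t=1$, the term containing $R'(1)=-Q$ is the asserted lower bound.

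Steps 1 and 2 show that $D^kr>0$ for $1\le k\le m$ in every non-trivial environment, once $h$ is small in terms of $m$ and $\theta$.

*Part (ii).* Write $\gamma=\theta/N$. Since $1-\theta/j\ge(1-1/j)^\theta$, a rule started at $(\sigma_0,N_1)$ satisfies, on every path,
$$\sigma(s)\ge\sigma_0(s)\Big(\frac{N_1-1}N\Big)^\theta.\tag{3}$$
Let $P$ be the total probability of the best actions, and let $F=(1-P)/P\ge r$. If a best action is played, then $F'/F\le1-\gamma x/(P+\gamma)$. Otherwise $F'/F=1+\gamma x/\big((1-P)(1-\gamma x)\big)$. As $\gamma\le1/2$,
$$TF\le F\,(1-\gamma\Delta+3\gamma^2/P).$$
By (3), the terms $\gamma^2/P$ are bounded by a summable deterministic sequence. Iterating gives $r_n=O(n^{-\theta\Delta})$.

*Part (iii).* Let $s$ be a best action and $y=\sigma'(s)/\sigma(s)-1$. Then $y\ge-1/2$, its conditional mean is $\gamma r$, and its conditional second moment is at most $\gamma^2/\sigma(s)$. Use $\log(1+y)\ge y-y^2$, sum over periods, and apply (3):
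$$\sum_{k<n}\frac{\theta\,r_k}{N_0+k}\le\log K+\frac K{(N_0-1)^\theta}\sum_{N\ge N_0}N^{\theta-2}\le\log K+\frac1{1-\theta}.$$
The left side is at least $r_n\,\theta\log(1+n/N_0)$. $\blacksquare$

**Proof of Proposition 4.** The update satisfies $|\sigma'(i)-\sigma(i)|\le\eta_n\underline\sigma(i)$ for all $i$, and $\eta_n<1/2$. So the rule is well defined. With $c=\sum_i\omega_i\pi_i/\sum_i\omega_i$, the expected movement of $\sigma(i)$ is $\omega_i(\pi_i-c)$. Hence
$$g=\sum_i\omega_i(\pi_i-c)^2=\min_{t\in\mathbb R}\sum_i\omega_i(\pi_i-t)^2.$$
This is positive in non-trivial environments. No $\omega_i$ ever increases, so neither does $g$. The rule therefore has order two.

For the bound, fix a non-trivial environment and a best action $s$. Below, $C$ denotes absolute constants. Note that $\sum_n\eta_n^2<\infty$.

The expected movement of $\sigma(s)$ is non-negative, and its relative change is at most $\eta_n$ in absolute value. Taylor's formula gives $T\big(\sigma(s)^{-9}\big)\le(1+C\eta_n^2)\,\sigma(s)^{-9}$. Let $Y=\sup_n1/\sigma_n(s)$. The maximal inequality for non-negative supermartingales gives $\Pr(Y>y)\le C(K/y)^9$, and so $\mathbb EY^8\le CK^8$.

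The sum $Z=\sum_n\eta_n\underline\sigma_n(s)^2(\pi^*-c_n)$ adds up the expected movements of $\sigma(s)$. Each of its tails has conditional expectation at most one. Expanding $Z^4$ and conditioning successively gives $\mathbb EZ^4\le24$. Therefore
$$A=\sum_n\eta_n(\pi^*-c_n)\le Y^2Z\qquad\text{satisfies}\qquad\mathbb EA^2\le CK^4.$$

Next let $y_n(i)=\sigma_n(i)/\underline\sigma_n(i)$. Then $y_0(i)=1$ and
$$y_{n+1}(i)=\max\{1,\ y_n(i)+\xi_n\},\qquad\xi_n=\frac{\sigma_{n+1}(i)-\sigma_n(i)}{\underline\sigma_n(i)}.$$
Thus $y_n(i)=1+\max_{0\le k\le n}\sum_{j=k}^{n-1}\xi_j$. We have $|\xi_n|\le\eta_n$. Since $\underline\sigma_n(i)\le1/K$, the conditional mean of $\xi_n$ is at most $\eta_n(\pi^*-c_n)/K$. Hence
$$y_n(i)\le1+A/K+2\sup_k|U_k|,$$
where $U$ is the martingale part of $\sum_j\xi_j$. Doob's inequality yields $\mathbb E\,y_n(i)^2\le CK^2$.

Finally, in period $n$,
$$r=(\pi^*-c)+\sum_i\sigma(i)(c-\pi_i)\le\sqrt{g/\eta_n}\,\Big(Y+\Big(\sum_iy_n(i)^2\Big)^{1/2}\Big).$$
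By Cauchy–Schwarz, $r_n^2\le CK^3g_n/\eta_n$. So
$$\frac1{r_{n+1}}-\frac1{r_n}\ge\frac{g_n}{r_n^2}\ge\frac{\eta_n}{CK^3}.$$
Summing, and using $\sum_{k<n}\eta_k\ge n\eta_n$, proves the bound. $\blacksquare$

**Proof of Theorem 1.** Propositions 2 and 4 give everything except the upper bound for $m\ge3$. For that, take Example 1 with $\theta=1/2$ and $N_0=\max\{K+1,\lceil N^*(m,1/2)\rceil\}$. If $n\ge N_0^2$, then $1+n/N_0\ge\sqrt n$, and Proposition 3(iii) gives $r_n\le C\log K/\log(en)$. If $n<N_0^2$, then $\log(en)\le C_m\log K$. Since $r_n\le1$ always, the bound follows. $\blacksquare$

**Proof of Theorem 2(i).** If $\beta_m(E)<1$, apply Proposition 1. It remains to show that $\chi(E)\le1$. We use a change of measure, in the manner of Lai and Robbins [7].

Suppose that $\chi(E)>1$, and let $s$ be a suboptimal action. Then $\sum_nr_n<\infty$. So for some $J$, the probability that $s$ is played at most $J$ times in total is some $c>0$.

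Replace $\mu_s$ by $\varepsilon\mu_s+(1-\varepsilon)\delta_1$, where $\delta_1$ is the point mass at one. As $\pi^*<1$, action $s$ is uniquely best for small $\varepsilon>0$. Each finite history with at most $J$ plays of $s$ keeps at least a fraction $\varepsilon^J$ of its probability. In the new environment, the expected number of suboptimal plays in $n$ periods is thus at least $c\,\varepsilon^J(n-J)$. This contradicts consistency. $\blacksquare$

**Proof of Theorem 2(ii).** Write $z=e^{-\ell}$ and $d=\pi_1-\pi_2$. We use throughout that
$$\gamma=zpq,\qquad\zeta=z(1-\sigma(s))<\tfrac12,\qquad\ell^{-1/2}\le\lambda\le4,\qquad\varphi\ge0.$$
The gain is $g=\gamma pq\,d^2=bd^2$. For order $m$ we must therefore show that $D^kb\ge0$ for $k\le m-1$.

*Step 1: The rule maps its state space into itself.*

The probability of the played action is multiplied by $1+\zeta x(1-\sigma(s))$, and that of the other action by $1-\zeta x\sigma(s)$. Both stay positive. Since $\psi\sqrt\ell\ge1$, the number $a'$ lies between $a$ and $x$. Finally,
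$$\ell'-\ell\ge2\log(1-\zeta)+\zeta\lambda\ge\zeta(\lambda-3).$$
If $\lambda\ge3$, then $\ell'\ge\ell$. If $\lambda<3$, then $\ell>(4/3)^{2m}\ell_0>3\ell_0$, so $\ell'\ge\ell-3/2\ge\ell_0$.

*Step 2: Uniform estimates.*

Use the coordinates $y=(u,\ell,a)$, where $u=\log(p/q)$. The state space is then the convex set $\mathbb R\times[\ell_0,\infty)\times[0,1]$. Let $w$ be a power of $\ell$, or such a power times $z$. Write $f=\mathcal O(w)$ if $f$ is smooth and
$$|\partial_u^i\partial_\ell^j\partial_a^kf|\le C_{ijk}\,w\,\ell^{k/2}\qquad\text{for all }i,j,k\ge0.$$
The constants may depend on $m$, but not on $E$, $\ell_0$, $s$ or $x$. These bounds multiply in the usual way. They are preserved by $\partial_u$, $\partial_\ell$ and $\ell^{-1/2}\partial_a$.

The functions $p,q,a,\lambda$ are $\mathcal O(1)$. Also $\zeta=\mathcal O(z)$ and $\partial_\ell\lambda=\mathcal O(1/\ell)$. As $\psi$ is homogeneous of degree one in $(x-a,\lambda)$ and $\psi\ge\lambda$,
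$$|\partial_\ell^j\partial_a^k\psi|\le C_{jk}\,\lambda^{1-k}\ell^{-j}\qquad(j+k\ge1).$$
Thus $\psi$ and $\partial_a\psi$ are $\mathcal O(1)$, and $\partial_\ell\psi=\mathcal O(1/\ell)$. The same holds for
$$W=\langle\psi\rangle,\qquad\text{where }\langle\,\cdot\,\rangle=\sum_s\int\cdot\ d\mu_s(x).$$

For a positive function $F$ of the state, put $H_F=\zeta^{-1}\log(F'/F)$. The function $t\mapsto\log(1+t)/t$ is smooth on $[-\frac12,\frac12]$. So the multipliers in Step 1 and the definition of $b'$ show that $H_p$, $H_q$, $H_b$ and $H_\gamma=H_b-H_p-H_q$ are $\mathcal O(1)$, with
$$\begin{aligned}\langle H_p\rangle&=qd+\mathcal O(z),&\qquad\langle H_q\rangle&=-pd+\mathcal O(z),\\ \langle H_b\rangle&=-B,&\langle H_\gamma\rangle&=-B+(p-q)d+\mathcal O(z).\end{aligned}\tag{4}$$
Here
$$B=\frac\kappa2\big(W+(p-q)d\big)+2\lambda.$$
Note that $W\ge|\pi_1-a|+|\pi_2-a|\ge|d|$, so $B\ge2\lambda$.

The update has the form $y'=y+\zeta J$, where
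$$J=\big(H_p-H_q,\ \ 2H_p+2H_q-H_b,\ \ -\ell^{-1/2}\partial_a\psi\big).$$
If $w$ is a power of $\ell$ and $f=\mathcal O(w)$, then uniformly in $t\in[0,1]$,
$$f(y+t\zeta J)=f(y)+\mathcal O(zw).\tag{5}$$
To see this near a point with $\ell=\bar\ell$, take $\bar\ell^{1/2}a$ as the third coordinate. The $\mathcal O$-bounds become ordinary bounds on derivatives. The map $y\mapsto y+t\zeta J$ then has uniformly bounded derivatives and changes $\ell$ by a bounded amount. The chain rule gives $f(y+t\zeta J)=\mathcal O(w)$. Apply this conclusion to the first derivatives of $f$ and integrate along the segment, which lies in the state space by Step 1. This yields (5).

*Step 3: The leading term of $D^kb$.*

Since $\sigma(s)\zeta=\gamma$, every function $F$ of the state satisfies
$$DF=\gamma\,\big\langle(F-F')/\zeta\big\rangle.\tag{6}$$
Hence $D(b\gamma^kf)=b\gamma^{k+1}\mathcal D_kf$, where, with $H=H_b+kH_\gamma$,
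$$\mathcal D_kf=\Big\langle\frac{1-e^{\zeta H}}\zeta\,f(y+\zeta J)-\int_0^1J\cdot(\nabla f)(y+t\zeta J)\,dt\Big\rangle.$$
Let $w$ be a power of $\ell$. By (4) and (5), $\mathcal D_k$ maps $\mathcal O(w)$ into itself, and for $f=\mathcal O(w)$,
$$\mathcal D_kf=\big[(k+1)B-k(p-q)d\big]f-d\,\partial_uf+\mathcal O(1)\,\partial_\ell f+\mathcal O(\ell^{-1/2})\,\partial_af+\mathcal O(zw).\tag{7}$$

Define $F_0=1$ and
$$F_{k+1}=\big[(k+1)B-k(p-q)d\big]F_k-d\,\partial_uF_k.\tag{8}$$
Each $F_k$ is a fixed polynomial in $p,q,d,W,\lambda$. So $F_k$ and $\partial_aF_k$ are $\mathcal O(1)$, and $\partial_\ell F_k=\mathcal O(1/\ell)$. By (7), $\mathcal D_kF_k=F_{k+1}+\mathcal O(\ell^{-1/2})$. Induction now gives
$$D^kb=b\gamma^k\big(F_k+\mathcal O(\ell^{-1/2})\big)\qquad(k\le m-1).\tag{9}$$

*Step 4: The rule has order $m$.*

Put $W_\pm=(W\pm d)/2\ge0$. Then $d=W_+-W_-$ and
$$B=(\kappa W_++2\lambda)p+(\kappa W_-+2\lambda)q.$$
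The quantities $W_\pm$ and $\lambda$ do not depend on $u$, and $\partial_u(p^iq^j)=(iq-jp)p^iq^j$. For $i+j=k$, the operation in (8) therefore multiplies $p^iq^j$ by
$$\big[(k+1)(\kappa W_++2\lambda)-i\,d\big]\,p+\big[(k+1)(\kappa W_-+2\lambda)+j\,d\big]\,q.$$
If $k\le m-2$, then $(k+1)\kappa\ge k$. Since $-W_-\le d\le W_+$, both square brackets are then at least $\lambda$.

By induction, for $k\le m-1$ the function $F_k$ is a combination of the monomials $p^iq^j$ with $i+j=k$, with non-negative coefficients independent of $u$, and
$$F_k\ge\lambda^k\ge(\ell_0/\ell)^{1/2}.$$
So (9) gives $D^kb\ge b\gamma^k\ell^{-1/2}(\sqrt{\ell_0}-C)$, where $C$ depends only on $m$. This is positive for large $\ell_0$.

*Step 5: A function which decreases in expectation when $\ell$ is large.*

The rule treats the actions symmetrically, so assume $d=-\Delta<0$. Then $r=\Delta p$. Fix $\alpha\in(0,\beta_m(E))$. Then $\alpha<1$, and
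$$\delta=\Delta\big(1-\alpha(\kappa\Lambda-1)\big)>0.$$
Let $a^*$ attain the minimum $M$ in Lemma 1. Define
$$\Phi=\sqrt\ell\,(a-a^*)^2,\qquad G_1=p\,q^{-3}\gamma^{-\alpha}e^{\alpha\kappa\Phi/4}.$$
From the update of $a$ and $\ell$,
$$(\Phi'-\Phi)/\zeta=-2(a-a^*)\,\partial_a\psi+O(\ell^{-1/2}).$$
Hence $H_{G_1}$ is bounded, and (4) gives
$$\langle H_{G_1}\rangle=-\Delta(1+2p)+\alpha\Big[\frac\kappa2(W+\Delta)-\Delta+(2-\kappa)p\Delta\Big]-\frac{\alpha\kappa}2(a-a^*)\,\partial_aW+O(\lambda).$$

The function $W$ is convex in $a$, and its value at $a^*$ is at most $M+2\lambda$. Therefore $(a-a^*)\,\partial_aW\ge W-M-2\lambda$. Using $\alpha(2-\kappa)\le2$ and $(M+\Delta)/2=\Lambda\Delta$, we obtain
$$\langle H_{G_1}\rangle\le-\delta+O(\lambda).$$
By (6), $DF=-\gamma F\big(\langle H_F\rangle+O(z)\big)$ whenever $H_F$ is bounded. As $\lambda\to0$ when $\ell\to\infty$, there is an $\ell_1$ such that
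$$DG_1\ge\tfrac\delta2\,\gamma G_1\quad\text{if }\ell\ge\ell_1,\qquad DG_1\ge-C\gamma G_1\quad\text{at all states.}\tag{10}$$

*Step 6: The remaining states.*

Let $G_2=b^{(1-\alpha)/2}$ and $G_3=b\,(p/q)^6$. Since $b'\le be^{-\zeta\lambda}$ and $\zeta\lambda\le2$, equation (6) gives
$$DG_2\ge\tfrac12(1-\alpha)\lambda\gamma G_2.$$
By (4), $DG_3=\gamma G_3\big(B+6\Delta+O(z)\big)$, with a constant that does not depend on $E$, $\alpha$ or $\ell_0$. We have $B\ge2\lambda$ and $z/\lambda\le\sqrt\ell\,e^{-\ell}$. So, for $\ell_0$ large in terms of $m$ alone,
$$DG_3\ge\lambda\gamma G_3.$$

From now on the positive constants $c$ and $C$ may depend on $E$, $\alpha$ and $\ell_0$. On the set $\ell\le\ell_1$, both $\lambda$ and $z$ are bounded away from zero, and $\Phi$ is bounded. There,
$$G_1\le Cp^{1-\alpha}q^{-4},\qquad G_2\ge c\,(pq)^{1-\alpha},\qquad G_3\ge c\,p^8q^{-4}.$$
Treating $p\le1/2$ and $p\ge1/2$ separately gives $G_1\le C(G_2+G_3)$ on this set. Together with (10), this shows that for a large constant $C'$ the function $G=G_1+C'(G_2+G_3)$ satisfies
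$$DG\ge c\,\gamma G_1\qquad\text{at every state.}$$

*Step 7: The exponent.*

Let $v_k$ be the state in period $k$. By Step 6,
$$\mathbb E\,G_1(v_k)\le G(v_0)\quad\text{for all }k,\qquad\sum_{k\ge0}\mathbb E\big[(\gamma G_1)(v_k)\big]\le G(v_0)/c.$$
Fix $n\ge1$. We have $1\le(n\gamma)^{-\alpha}+(n\gamma)^{1-\alpha}$ and $G_1\ge p\gamma^{-\alpha}$. Hence, at every state,
$$r\le p\le n^{-\alpha}G_1+n^{1-\alpha}\gamma G_1.$$
Take expectations at $v_0,\dots,v_{n-1}$ and add. Since $r_k$ decreases,
$$n\,r_n\le\sum_{k<n}r_k\le(1+1/c)\,G(v_0)\,n^{1-\alpha}.$$
Thus $r_n=O(n^{-\alpha})$ for every $\alpha\in(0,\beta_m(E))$. The rule is therefore consistent, and $\chi(E)\ge\beta_m(E)$. $\blacksquare$
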